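# Exact Change: Sharp Thresholds and Optimal Spectral Relaxations for Tensor Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Mu, Huang, Wright and Goldfarb showed that minimizing the sum of the nuclear norms (SNN) of the unfoldings can require $\Omega(rn^{K-1})$ Gaussian measurements to recover a $K$-way tensor of length $n$ and Tucker rank $r$. We replace their lower bound by the exact phase transition. For every $K\ge3$, every tensor and every fixed choice of weights, we compute the threshold with relative error $O(n^{1-K/2})$. It can exceed the earlier bounds by a factor of $r$.

We then prove that, in the worst case, SNN is optimal among all convex functions of the singular values of the mode unfoldings. This includes the leading constant and holds even when $r$ is proportional to $n$.

Finally, we find exact thresholds for uniform and nonconvex recovery. For $2/K<p\le1$ and $r=o(n)$, the sum of Schatten-$p$ penalties recovers all tensors of Tucker rank at most $r$ from $(1+o(1))\,r^{2/p-1}n^{K+1-2/p}$ Gaussian measurements. No other linear measurements allow it to do better.

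## 1 Introduction

Many multiway data sets are close to tensors whose unfoldings all have low rank, and such tensors are determined by few linear observations. We consider $X_0\in\mathbb R^{n\times\cdots\times n}$ of fixed order $K\ge3$, with $N=n^K$ entries. Its Tucker rank lists the ranks of its $n\times n^{K-1}$ mode unfoldings $(X_0)_{(i)}$. Let $\mathfrak T_r$ be the set of tensors for which all these ranks are at most $r$.

Let $\mathcal G$ consist of $m$ independent standard Gaussian measurements. A penalty $f$ *recovers* $X_0$ if $X_0$ is the unique solution of
$$\text{minimize } f(X)\quad\text{subject to}\quad \mathcal G[X]=\mathcal G[X_0].\tag{1.1}$$
The standard convex choice [13] is the *sum of nuclear norms*
$$f(X)=\sum_{i=1}^K\lambda_i\|X_{(i)}\|_*,\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1.\tag{1.2}$$

Tomioka et al. [20] showed that $O(rn^{K-1})$ measurements suffice for (1.2) with equal weights. The main lower bound of Mu, Huang, Wright and Goldfarb [15, Theorem 3] says that recovery is unlikely below
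$$\kappa=n^{K-1}\min_i\|(X_0)_{(i)}\|_*^2/\|X_0\|_F^2 .$$
Oymak et al. [16], who discovered this limitation of combined norms, prove similar bounds for other measurement ensembles and for monotone convex functions of the norms. Kliesch, Szarek and Jung [12] treat optimally weighted maxima and estimate thresholds numerically.

These bounds all depend on the ratios of nuclear to Frobenius norms, so they fall to order $n^{K-1}$ when the singular values decay. For matrices the exact phase transition is known [1, 7]. To our knowledge it has not been determined for (1.2).

Section 2 determines it for every tensor. With equal weights and $r=o(n)$, the threshold is $(1+o(1))\mu n^{K-1}$, where $\mu$ is the squared norm of the average of the polar factors of the unfoldings. For Tucker rank $(r,\dots,r)$ we have $r/K\le\mu\le r$, whatever the conditioning. For general $r$, the largest threshold on $\mathfrak T_r$ is asymptotic to $n^K\psi_K(r/n)$, where
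$$\psi_K(\rho)=\sum_{j=0}^K\binom Kj(1-\rho)^j\rho^{K-j}\,\frac{K\rho}{K\rho+(1-\rho)j}.\tag{1.3}$$

Section 3 shows that no convex function of the mode singular values has a better worst-case curve than (1.3). Section 4 gives exact thresholds for uniform recovery, both for SNN and for its nonconvex Schatten-$p$ versions. These results concern the limits of regularization by unfoldings. Iterative methods with spectral initialization use order $n^{K/2}$ measurements at bounded rank and condition number [14], and are not of this form.

Our analysis uses the conic framework of [1, 4, 9], together with three further ingredients. The first reduces the Gaussian distance to the subdifferential to a scalar optimization problem. The second is a tensor dilation that makes all mode spectra equal. The third is an adjoint Brascamp–Lieb inequality of Bennett and Tao [2], which gives a Gaussian width with its sharp constant.

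Throughout, $G$ is a standard Gaussian tensor, $\|\cdot\|$ is the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Limits are taken as $n\to\infty$. Proofs not given in the text are in the appendices.

## 2 Sum of Nuclear Norms: The Exact Threshold

The statistical dimension of a convex cone $\mathcal C\subset\mathbb R^N$ is
$$\delta(\mathcal C)=\mathbb E\Big(\sup_{H\in\mathcal C,\ \|H\|_F\le1}\langle G,H\rangle\Big)^2 .$$
Amelunxen et al. [1, Theorem I] prove that, for $t>0$, each of the following holds with probability at least $1-4e^{-t^2/8}$:
$$\begin{aligned}\mathcal C\cap\operatorname{null}(\mathcal G)&=\{0\}&&\text{if } m\ge\delta(\mathcal C)+t\sqrt N,\\ \mathcal C\cap\operatorname{null}(\mathcal G)&\ne\{0\}&&\text{if } m\le\delta(\mathcal C)-t\sqrt N.\end{aligned}\tag{2.1}$$
Hence the recovery threshold of (1.2) at $X_0\neq0$ is the statistical dimension of the descent cone. This equals
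$$\delta=\mathbb E\,\operatorname{dist}^2\big(G,\operatorname{cone}\partial f(X_0)\big).$$

Let $X_0$ have Tucker rank $(r_1,\dots,r_K)$. Let $U_i$ and $V_i$ hold the $r_i$ left and right singular vectors of $(X_0)_{(i)}$, and let $\mathcal E_i$ be the tensor with mode-$i$ unfolding $U_iV_i^\top$. Put
$$\mathcal E=\sum_i\lambda_i\mathcal E_i,\qquad \mu=\|\mathcal E\|_F^2,\qquad A=\{i:\lambda_i>0,\ r_i<n\}.$$
With independent $\xi_i\sim\operatorname{Bernoulli}(1-r_i/n)$, define
$$\Psi=n^K\sup\left\{\mathbb E\,\frac1{1+\sum_{i\in A}\xi_i/\tau_i}\ :\ \tau_i>0,\ \sum_{i\in A}\lambda_i^2(n-r_i)\tau_i\le\mu\right\}.\tag{2.2}$$

**Theorem 1.** *Let $X_0\ne0$, let $\lambda_{\min}$ be the smallest positive weight, and let $r=\max\{r_i:\lambda_i>0\}$. Then*
$$\sqrt\Psi-2\ \le\ \sqrt\delta\ \le\ \sqrt\Psi+3K\sqrt{nr}/\lambda_{\min}.$$
*Moreover $\Psi\ge\frac12\lambda_{\min}^2rn^{K-1}$. Hence $\delta=(1+O(n^{1-K/2}))\Psi$, with a constant depending only on $K$ and $\lambda_{\min}$.*

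For fixed weights and $\varepsilon>0$, (2.1) now shows that the probability of recovery tends to one if $m\ge(1+\varepsilon)\Psi$, and to zero if $m\le(1-\varepsilon)\Psi$. Apart from its ranks, the tensor enters only through $\mu$.

**Lemma 1.** *We have*
$$\max\Big\{\sum_i\lambda_i^2r_i,\ \ f(X_0)^2/\|X_0\|_F^2\Big\}\le\mu\le r.$$
*Every diagonal tensor with $r$ nonzero entries has $\mu=r$. With equal weights, some tensors of Tucker rank $(r,\dots,r)$ have $\mu\le r/K+\lceil\sqrt r\rceil$.*

A diagonal tensor with one dominant entry has $\kappa\approx n^{K-1}$ and $\mu=r$. So the bound of [15] can be too small by a factor of $r$. In the usual cases, (2.2) has a closed form.

**Corollary 2.**

1. *If at least two weights are positive, then $\Psi=(1+O(r/n))\,\mu n^{K-1}$, with a constant depending only on $K$ and $\lambda_{\min}$.*
2. *If $k$ modes have weight $1/k$ and rank $r<n$, then*
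$$\Psi=n^K\,\mathbb E\,\frac{k\mu}{k\mu+(n-r)J},\qquad J\sim\operatorname{Binomial}(k,1-r/n).$$
3. *If all weights equal $1/K$ and $r<n$, the maximum of $\Psi$ over $\mathfrak T_r\setminus\{0\}$ is $n^K\psi_K(r/n)$. It is attained at $\mathcal D_r=\sum_{j\le r}e_j^{\otimes K}$.*

For $k=1$, part 2 gives $(2-r/n)\,rn^{K-1}$, the curve for very wide matrices. Thus, at Tucker rank $(r,\dots,r)$ with $r=o(n)$, using all the unfoldings instead of one saves a factor between $2$ and $2K$. Neither end of this range can be improved.

The proof of Theorem 1 rests on a dual form of (2.2). For $S\subseteq A$, let $N_S=N\,\mathbb P[\{i\in A:\xi_i=1\}=S]$.

**Lemma 2.** *$\Psi$ is the minimum of*
$$u\mu+\sum_{S\subseteq A}N_S\Big(1-\sum_{i\in S}a_{i,S}\Big)^2$$
*over $u\ge0$ and real $a_{i,S}$ satisfying $\sum_{S\ni i}N_Sa_{i,S}^2\le u\lambda_i^2(n-r_i)$ for all $i\in A$. Some minimizer has all $a_{i,S}\in[0,1]$.*

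Each feasible $\tau$ in (2.2) gives a lower bound on $\delta$. The coefficients $a_{i,S}$ give an explicit point of $\operatorname{cone}\partial f(X_0)$ that nearly attains the best such bound.

### Lower bounds for general penalties

The quantity $\mu n^{K-1}$ is an instance of a bound that does not need convexity.

**Theorem 3.** *Let $f:\mathbb R^N\to\mathbb R$ satisfy $|f(x)-f(y)|\le L\|x-y\|_2^p$, where $0<p\le1$. Suppose that*
$$s=\sup_{y\ne x_0}\frac{f(x_0)-f(y)}{\|x_0-y\|_2^p}>0,\qquad m<M:=N(s/L)^{2/p}.$$

1. *The probability that $x_0$ solves (1.1) is at most $\exp(-(\sqrt M-\sqrt m)^2/2)$.*
2. *If $f$ is a function of tensors that is invariant under $O(n)^K$, then for every linear map into $\mathbb R^m$, some point of the orbit of $x_0$ is not recovered.*

For convex $f$ and $p=1$, the slope $s$ is the norm of the shortest subgradient. For (1.2), this subgradient is $\mathcal E$ (see Appendix A), and $L=\sqrt n$. Therefore $M=\mu n^{K-1}\ge\kappa$.

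In particular, *every* tensor of Tucker rank $(r,\dots,r)$ has $M\ge rn^{K-1}/K$, even when the weights are tuned to it. The bounds of [15, Theorem 5] and [16, Theorem 3.1] correspond to the single test point $y=0$.

## 3 A Better Spectral Convexification?

Call $f$ *spectral* if $f(X)$ depends only on the singular values of $X_{(1)},\dots,X_{(K)}$. Examples are sums and maxima of unitarily invariant norms of the unfoldings, and the relaxation of Romera-Paredes and Pontil [18]. We do not assume that $f$ is monotone in the singular values or separable across modes, and $f$ may depend on $r$.

**Theorem 4.** *Fix $\varepsilon,\gamma\in(0,1)$. Let $1\le r\le(1-\gamma)n$ and $m\le(1-\varepsilon)\,n^K\psi_K(r/n)$. With probability $1-o(1)$, there is a tensor $X\ne\mathcal D_r$ such that $\mathcal G[X]=\mathcal G[\mathcal D_r]$ and*
$$f(X)\le f(\mathcal D_r)\quad\text{for every spectral } f \text{ with convex sublevel sets.}$$

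By Theorem 1 and Corollary 2, equally weighted SNN recovers any given element of $\mathfrak T_r$ with high probability from $(1+\varepsilon)n^K\psi_K(r/n)$ measurements. It is therefore asymptotically minimax among convex spectral penalties.

For $K=3$, every matricization is a mode unfolding or its transpose. The square norm of [15] gives no improvement in that case, and Theorem 4 shows that no convex function of matricization spectra can give one.

To prove the theorem, let $\mathcal B$ be the intersection of the sets $\{X:f(X)\le f(\mathcal D_r)\}$ over all the penalties in its statement. This set is convex and contains $\mathcal D_r$. Membership in it depends only on the mode singular values.

Convexity places many diagonal tensors in $\mathcal B$, but a typical tensor has different spectra in different modes. We remove this obstacle by a dilation, in the spirit of the unitary dilation of a contraction [10].

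**Lemma 3.** *Let $b$ be a power of two with $\sqrt n\le b<n$, and put $d=n-b$. Let $Z$ be supported on $[d]^K$. Let $x\in[0,1]^d$ satisfy $\sigma_j(Z_{(i)})\le x_j$ for all $i$ and all $j\le d$. Set*
$$\beta=\sqrt{(K-1)(\|x\|_2^2-\|Z\|_F^2)/b}.$$
*If $\beta\le1$ and $\|x\|_1+b\beta\le r$, then $Z\in\mathcal B$.*

This supplies enough directions to match the statistical dimension of the SNN descent cone.

**Lemma 4.** *The convex cone $\mathcal C_\star=\{t(X-\mathcal D_r):t\ge0,\ X\in\mathcal B\}$ satisfies $\delta(\mathcal C_\star)\ge(1-o(1))\,n^K\psi_K(r/n)$, uniformly for $1\le r\le(1-\gamma)n$.*

Since $n^K\psi_K(r/n)\ge rn^{K-1}\gg\sqrt N$, Theorem 4 follows from (2.1).

## 4 Sharp Bounds for Uniform and Non-Convex Recovery

We now ask that one draw of $\mathcal G$ recover all low-rank tensors, and we allow the penalties
$$f_p(X)=\frac1K\sum_{i=1}^K\sum_j\sigma_j(X_{(i)})^p,\qquad 0<p\le1.$$
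For $p<1$ our statements concern global minimizers, and we make no claim about computing them.

If $X\in\mathfrak T_k$, the inequalities of Hölder and Mirsky give
$$f_p(X)-f_p(Y)\le\frac1K\sum_i\sum_{j\le k}|\sigma_j(X_{(i)})-\sigma_j(Y_{(i)})|^p\le k^{1-p/2}\|X-Y\|_F^p.\tag{4.1}$$
So Theorem 3 applies with $L=n^{1-p/2}$. If $s_p(X_0)$ denotes the slope defined there, its lower bound is
$$M_p(X_0)=s_p(X_0)^{2/p}\,n^{K+1-2/p}.$$
For nonzero $X_0\in\mathfrak T_r$, the test point $Y=0$ and (4.1) give $1\le s_p(X_0)\le r^{1-p/2}$. The upper bound is attained at $\mathcal D_r$. The next theorem matches $M_p(X_0)$ up to a term of the order of the number of parameters.

**Theorem 5.** *Let $2/(K+1)\le p\le1$ and $\varepsilon>0$. There is $C=C(K,p,\varepsilon)$ such that the following holds for all $M,t>0$. If*
$$\sqrt m\ge(1+\varepsilon)\sqrt M+C\sqrt{nr+r^K}+2t,$$
*then, with probability at least $1-e^{-t^2/2}$,*
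$$\|\mathcal G[X-X_0]\|_2\ge t\,\|X-X_0\|_F$$
*for all nonzero $X_0\in\mathfrak T_r$ with $M_p(X_0)\le M$ and all $X$ with $f_p(X)\le f_p(X_0)$.*

This gives exact recovery. It also gives stability: if the measurements have noise of norm at most $\nu$ and the constraint is relaxed to that tolerance, the error is at most $2\nu/t$.

**Corollary 6.** *Fix $2/K<p\le1$ and $\varepsilon>0$. Let $r=o(n)$ and $m_*=r^{2/p-1}n^{K+1-2/p}$.*

1. *If $m\ge(1+\varepsilon)m_*$, then with probability $1-o(1)$, $f_p$ recovers all of $\mathfrak T_r$.*
2. *If $m<m_*$, there is no linear map into $\mathbb R^m$ for which it does so.*
3. *If $r$ is bounded, each nonzero $X_0\in\mathfrak T_r$ has Gaussian threshold $(1+o(1))M_p(X_0)$.*

Indeed, $m_*/(nr)\ge n^{K-2/p}$ and $m_*/r^K=(n/r)^{K+1-2/p}$ both diverge, and so does $M_p(X_0)/n$. The corollary then follows from Theorems 3 and 5.

We prove Theorem 5 in three steps. The first controls the spectral tails of any competitor.

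**Lemma 5.** *If $0\ne X_0\in\mathfrak T_r$ and $f_p(X_0+H)\le f_p(X_0)$, then for every $s\ge s_p(X_0)$,*
$$\frac1K\sum_i\sum_{j>2r}\sigma_j(H_{(i)})^p\le s\,\|H\|_F^p.\tag{4.2}$$

The second is a special case of the discrete adjoint Brascamp–Lieb inequality [2]. We include a short proof for completeness.

**Lemma 6.** *Let $y$ be a nonnegative array on $[n]^K$, and let $x_{i,j}$ be the Euclidean norm of its $j$-th slice in mode $i$. With $q=2/(K+1)$,*
$$\sum_{\mathbf j}y_{\mathbf j}\le\Big(\frac1K\sum_{i,j}x_{i,j}^q\Big)^{1/q}.$$

The third applies this inequality to the blocks of a higher-order singular value decomposition [6].

**Lemma 7.** *Let $2/(K+1)\le p\le1$ and $0<s\le r^{1-p/2}$. Let $\mathcal H$ be the set of unit-norm tensors satisfying (4.2). Then*
$$w(\mathcal H):=\mathbb E\sup_{H\in\mathcal H}\langle G,H\rangle\le(1+\varepsilon)s^{1/p}n^{(K+1)/2-1/p}+C(K,p,\varepsilon)\sqrt{nr+r^K}.$$

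Gordon's theorem [9] states that $\inf_{H\in\mathcal H}\|\mathcal G[H]\|_2\ge\sqrt{m-1}-w(\mathcal H)-t$ with probability at least $1-e^{-t^2/2}$. Theorem 5 follows on taking
$$s=\min\{(M/n^{K+1-2/p})^{p/2},\ r^{1-p/2}\}.$$

## 5 Conclusion

We have located the phase transition of SNN for every tensor, and shown that no convex spectral penalty improves its worst case. The table lists the thresholds, each exact up to a factor $1+o(1)$.

| Model | Guarantee | Threshold |
|---|---|---|
| SNN, any fixed weights | a given tensor of any rank | $\Psi$ in (2.2) |
| Best convex spectral penalty | worst tensor in $\mathfrak T_r$, $r\le(1-\gamma)n$ | $n^K\psi_K(r/n)$ |
| Schatten-$p$, $2/K<p\le1$ | all of $\mathfrak T_r$ at once, $r=o(n)$ | $r^{2/p-1}n^{K+1-2/p}$ |

Theorem 4 does not cover penalties that use more than the mode spectra, such as the tensor nuclear norm or, for $K\ge4$, the square norm. We also leave open the exact uniform threshold when $r$ is proportional to $n$.

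## References

[1] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[2] J. Bennett, T. Tao. Adjoint Brascamp–Lieb inequalities. arXiv:2306.16558.

[3] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

[4] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[5] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 2003.

[6] L. De Lathauwer, B. De Moor, J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.

[7] D. Donoho, M. Gavish, A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. arXiv:1302.2331.

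[8] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[9] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[10] P. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.*, 1950.

[11] R. Horn, C. Johnson. *Topics in Matrix Analysis*. Cambridge, 1991.

[12] M. Kliesch, S. Szarek, P. Jung. Simultaneous structures in convex signal recovery – revisiting the convex combination of norms. arXiv:1904.07893.

[13] J. Liu, P. Musialski, P. Wonka, J. Ye. Tensor completion for estimating missing values in visual data. *ICCV*, 2009.

[14] Y. Luo, A. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Ann. Statist.*, 2024.

[15] C. Mu, B. Huang, J. Wright, D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870.

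[16] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753v3.

[17] H. Rauhut, R. Schneider, Ž. Stojanac. Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.*, 2017.

[18] B. Romera-Paredes, M. Pontil. A new convex relaxation for tensor completion. *NIPS*, 2013.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

[20] R. Tomioka, T. Suzuki, K. Hayashi, H. Kashima. Statistical performance of convex tensor decomposition. *NIPS*, 2011.

[21] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.*, 1992.

## A Proofs for Section 2

We use the Chevet–Gordon inequality [8] combined with Gaussian concentration. If a matrix $\Gamma$ has $d$ independent $\mathcal N(0,\Sigma)$ rows and $\|\Sigma\|\le1$, then
$$\mathbb P\big[\|\Gamma\|>\sqrt{\operatorname{tr}\Sigma}+\sqrt d+z\big]\le e^{-z^2/2}\qquad(z\ge0).\tag{A.1}$$

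Let $Q_i$ be the projection of tensor space that applies $I-U_iU_i^\top$ in mode $i$. These projections commute. The projections
$$\Pi_S=\prod_{i\in S}Q_i\prod_{i\in A\setminus S}(I-Q_i),\qquad S\subseteq A,$$
are mutually orthogonal, sum to the identity, and have ranks $N_S$.

**Proof of Lemma 1.** Let $B_i$ be the pseudoinverse of the square root of $(X_0)_{(i)}(X_0)_{(i)}^\top$. Then $\mathcal E_i=X_0\times_iB_i$, where $\times_i$ denotes multiplication in mode $i$. In particular, $Q_j\mathcal E_i=0$ for all $i,j$.

The operators $\times_iB_i$ are positive semidefinite and commute, so $\langle\mathcal E_i,\mathcal E_j\rangle\ge0$. Since $\|\mathcal E_i\|_F^2=r_i$, we get $\sum_i\lambda_i^2r_i\le\mu\le r$. The other lower bound follows from $\langle\mathcal E,X_0\rangle=f(X_0)$. For a diagonal tensor, every $\mathcal E_i$ is its entrywise sign, so $\mu=r$.

For the last claim, let $b=\lceil\sqrt r\rceil$ and choose distinct nonconstant words $w_a\in[b]^{K-1}$ for $b<a\le r$. Start from $\mathcal D_b$. For each $a$ and $i$, add an entry $\epsilon>0$ at the position obtained by inserting $a$ into $w_a$ in slot $i$.

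Any two occupied positions differ in at least two slots, so every unfolding has orthogonal rows. The Tucker rank is therefore $(r,\dots,r)$, and $\mathcal E_i$ is obtained by normalizing the nonzero mode-$i$ slices. As $\epsilon\to0$, we get $\mu\to b+(r-b)/K<r/K+b$. ∎

**Proof of Lemma 2.** The program is convex, has compact sublevel sets, and is strictly feasible at $a=0$, $u=1$. So its minimum is attained and strong duality holds [19]. For multipliers $\tau_i>0$,
$$\min_a\Big\{\Big(1-\sum_{i\in S}a_i\Big)^2+\sum_{i\in S}\tau_ia_i^2\Big\}=\frac1{1+\sum_{i\in S}1/\tau_i},\tag{A.2}$$
and this extends continuously to $\tau\ge0$. Minimizing the Lagrangian over $u\ge0$ imposes the constraint in (2.2). Hence the dual value is $\Psi$.

Given a minimizer, replace the $a_{i,S}$ for each $S$ by their positive parts. Then scale them down until their sum equals the original sum clipped to $[0,1]$. This increases neither the objective nor any $|a_{i,S}|$. ∎

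**Proof of Theorem 1.** By the formula for the subdifferential of the nuclear norm [21], $\operatorname{cone}\partial f(X_0)$ consists of the tensors $t\mathcal E+\sum_{i\in A}W_i$ with $t\geq 0$ and
$$Q_iW_i=W_i,\qquad (W_i)_{(i)}V_i=0,\qquad\|(W_i)_{(i)}\|\le t\lambda_i.\tag{A.3}$$
The subdifferential itself corresponds to $t=1$. Each $W_i$ is orthogonal to $\mathcal E$, so $\mathcal E$ is the shortest subgradient.

*Lower bound.* Let $\tau$ be feasible in (2.2). By (A.3), $\|W_i\|_F^2\le(n-r_i)t^2\lambda_i^2$, and hence $\sum_i\tau_i\|W_i\|_F^2\le t^2\mu$. Let $G'$ be the projection of $G$ onto $\mathcal E^\perp$. Then
$$\Big\|G'-t\mathcal E-\sum_iW_i\Big\|_F^2\ge\Big\|G'-\sum_iW_i\Big\|_F^2+\sum_i\tau_i\|W_i\|_F^2\ge\sum_S\frac{\|\Pi_SG'\|_F^2}{1+\sum_{i\in S}1/\tau_i}.$$
The last step applies (A.2) coordinatewise on the range of each $\Pi_S$, using $\Pi_SW_i=0$ for $i\notin S$.

We have $\mathbb E\|\Pi_SG'\|_F^2=N_S$ for $S\ne\emptyset$, and $\mathbb E\|\Pi_\emptyset G'\|_F^2=N_\emptyset-1$. Optimizing over $\tau$, the mean squared distance from $G'$ to the cone is at least $\Psi-1\ge0$. Since $\mathbb E\|G-G'\|_F^2=1$,
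$$\sqrt\delta\ge\sqrt{\Psi-1}-1\ge\sqrt\Psi-2.$$

*Upper bound.* Take the minimizer $(u,a)$ from Lemma 2 and set $W_i^0=\sum_{S\ni i}a_{i,S}\Pi_SG$. Then
$$\mathbb E\Big\|G-\sqrt u\,\mathcal E-\sum_iW_i^0\Big\|_F^2=\Psi.$$
Work in orthonormal bases that extend the $U_j$. The matrix $(W_i^0)_{(i)}$ has $r_i$ zero rows and $n-r_i$ independent $\mathcal N(0,\Sigma_i)$ rows, with $\|\Sigma_i\|\le1$ and $\operatorname{tr}\Sigma_i\le u\lambda_i^2$. By (A.1), the excess
$$\zeta_i=\big(\|(W_i^0)_{(i)}\|-\lambda_i\sqrt u\big)_+$$
has $L^2$ norm at most $\sqrt n+\sqrt2\le2\sqrt n$.

Put $t=\sqrt u+\sum_i\zeta_i/\lambda_{\min}$ and $(W_i)_{(i)}=(W_i^0)_{(i)}(I-V_iV_i^\top)$. These satisfy (A.3), and $\mathbb E\|W_i-W_i^0\|_F^2\le nr$. The triangle inequality in $L^2$ gives
$$\sqrt\delta\le\sqrt\Psi+2K\sqrt{n\mu}/\lambda_{\min}+K\sqrt{nr}\le\sqrt\Psi+3K\sqrt{nr}/\lambda_{\min}.$$

Finally, $\tau_i=\mu/(n\lambda_i)$ is feasible in (2.2). With Lemma 1, this gives
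$$\Psi\ge\frac{n^K\mu}{n+\mu}\ge\tfrac12\lambda_{\min}^2rn^{K-1}.\tag{A.4}$$
∎

**Proof of Corollary 2.** (1) The lower bound is the first inequality in (A.4). If $r=n$, the upper bound follows from $\Psi\le N$. Otherwise, the point
$$a_{i,S}=\frac{\lambda_i}{\sum_{j\in S}\lambda_j},\qquad u=n^{K-1}\Big(1+\frac{Kr}{n\lambda_{\min}^2}\Big)$$
is feasible in Lemma 2. Indeed, given $\xi_i=1$, the event $S\ne A$ has probability at most $Kr/n$. The objective value is $u\mu+N_\emptyset$, where $N_\emptyset\le r^2n^{K-2}$ and $\mu\ge\lambda_{\min}^2r$.

(2) By (A.2), the objective in (2.2) is concave and increasing in $\tau$. It is also symmetric, so the choice $\tau_i=k\mu/(n-r)$ is optimal.

(3) Substitute $\tau_i'=(1-r_i/n)\tau_i$. The constraint no longer involves the ranks. The integrand becomes a convex function of the independent mean-one variables $\xi_i/(1-r_i/n)$.

Raising $r_i$ multiplies such a variable, in law, by an independent mean-one factor. By Jensen's inequality, (2.2) is therefore nondecreasing in each $r_i$ at fixed $\mu$. It is also nondecreasing in $\mu$, and $\mu\le r$. Now apply part 2 with $k=K$ and $\mu=r$. ∎

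**Proof of Theorem 3.** Choose $y$ whose quotient $s'$ is so close to $s$ that $M'=N(s'/L)^{2/p}>m$. Let $P$ be the projection onto the row space of the measurement map, and put $v=(x_0-y)/\|x_0-y\|_2$. The point $x=y+P(x_0-y)$ is feasible, and
$$f(x)\le f(y)+L\|Pv\|_2^p\,\|x_0-y\|_2^p.$$
Thus $f(x)<f(x_0)$ whenever $\|Pv\|_2^2<M'/N$.

For Gaussian measurements and $\beta>1$, [5, Lemma 2.2] gives
$$\mathbb P\big[\|Pv\|_2^2\ge\beta m/N\big]\le e^{-m(\beta-1-\log\beta)/2}.$$
Take $\beta=M'/m$, use $\beta-1-\log\beta\ge(\sqrt\beta-1)^2$, and let $s'\to s$. This proves part 1.

For part 2, let $g$ be Haar distributed on $O(n)^K$. Then $\mathbb E\,(gv)(gv)^\top=I/N$, so $\|Pgv\|_2^2\le m/N$ for some $g$. Apply the same construction to $gx_0$ and $gy$. ∎

## B Proofs for Section 3

**Proof of Lemma 3.** The vertices of the polytope $\{y\in\mathbb R^n:\|y\|_\infty\le1,\ \|y\|_1\le r\}$ have $r$ entries equal to $\pm1$ and all others zero. The corresponding diagonal tensors have the spectra of $\mathcal D_r$. By convexity, $\mathcal B$ contains the diagonal tensor with entries $(x_1,\dots,x_d,\beta,\dots,\beta)$. We will write $Z$ as the average of two tensors with the same spectra as this one.

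Index the last $b$ coordinates of $\mathbb R^n$ by $\mathbb F_2^{\log_2b}$. For $g,h$ in this space, consider the $(K-1)$-way tensors
$$b^{-1/2}\sum_c(-1)^{h\cdot c}\,e_{c+g}\otimes e_c^{\otimes(K-2)}.$$
Since $K\ge3$, these $b^2$ tensors are orthonormal, and each of their unfoldings has Gram matrix $I_b/b$. Choose $d$ of them, $F_1,\dots,F_d$.

Let $u_{i,1},\dots,u_{i,d}$ be an orthonormal basis of $\mathbb R^d$ formed by left singular vectors of $Z_{(i)}$. Define
$$W_i=\sum_{j\le d}\sqrt{x_j^2-\sigma_j(Z_{(i)})^2}\ \,u_{i,j}\otimes F_j,$$
where $u_{i,j}$ occupies mode $i$ and $F_j$ occupies the other modes.

Any two of $Z,W_1,\dots,W_K$ use disjoint sets of coordinates in at least two modes. Hence the Gram matrices of the unfoldings of $Z\pm\sum_iW_i$ have no cross terms. In mode $i$, the tensors $Z$ and $W_i$ together contribute $\sum_jx_j^2u_{i,j}u_{i,j}^\top$. Each of the other $K-1$ tensors contributes $(\|x\|_2^2-\|Z\|_F^2)I_b/b$ on the last $b$ coordinates.

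So both tensors $Z\pm\sum_iW_i$ have singular values $x_1,\dots,x_d,\beta,\dots,\beta$ in every mode. They lie in $\mathcal B$, and so does their average $Z$. ∎

**Proof of Lemma 4.** Fix a small $\eta>0$. It suffices to find, with probability $1-o(1)$, a tensor $H\in\mathcal C_\star$ with
$$\langle G,H\rangle/\|H\|_F\ge(1-O(\eta))\sqrt{n^K\psi_K(r/n)}.\tag{B.1}$$
Constants below depend only on $K$ and $\gamma$. All random estimates hold with probability $1-o(1)$.

*Case $r\le n^{2/3}$.* Let $b$ be the power of two in $[\sqrt n,2\sqrt n)$, and let $R$ be the restriction of $G$ to $[n-b]^K$. By (A.1), $\|R_{(i)}\|\le(1+\eta)n^{(K-1)/2}$ for all $i$. Put
$$c=(1+\eta)^2n^{(K+1)/2}/r,\qquad Z=R/c,\qquad x_j=\frac r{(1+\eta)n}.$$
In Lemma 3 we have $\beta^2\le Kr^2/(nb)=o(1)$ and $b\beta=o(r)$. Hence $Z\in\mathcal B$, and $H=R-c\mathcal D_r$ lies in $\mathcal C_\star$.

By Chebyshev's inequality, $\langle G,H\rangle=(1+o(1))n^K$ and $\|H\|_F=(1+o(1))c\sqrt r$. Since $\psi_K(\rho)=\rho+O(\rho^2)$, this proves (B.1).

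*Case $r>n^{2/3}$.* Put $\theta=\eta^4$. Let $b$ be the power of two in $[\theta^{3/2}r,2\theta^{3/2}r)$, and put $d=n-b$. For small $\eta$ and large $n$, we have $b\ge\sqrt n$ and $d-r\ge\gamma n/2$.

For $\mathbf j\in[d]^K$, let $J(\mathbf j)$ be the number of its coordinates that exceed $r$. Define
$$\tau=\frac{Kr}{d-r},\qquad w_{\mathbf j}=\frac\tau{\tau+J(\mathbf j)}\in[r/d,1],\qquad R_{\mathbf j}=w_{\mathbf j}G_{\mathbf j},$$
and set $R=0$ outside $[d]^K$. The function $\psi_K$ is nondecreasing, because in (1.3) the ratio $K\rho/(1-\rho)$ increases with $\rho$ and the binomial variable decreases stochastically. Therefore
$$\Psi':=\sum_{\mathbf j}w_{\mathbf j}=d^K\psi_K(r/d)\ge(1-O(\eta))\,n^K\psi_K(r/n).$$

Let $v^2$ be the sum of the $w_{\mathbf j}^2$ over a slice with index in $(r,d]$. It is the same for all such slices in all modes, and $K(d-r)v^2=\sum_{\mathbf j}J(\mathbf j)w_{\mathbf j}^2$. With $c_0=(d-r)v/r$, we obtain
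$$c_0^2r=\sum_{\mathbf j}J(\mathbf j)w_{\mathbf j}^2/\tau=\Psi'-\sum_{\mathbf j}w_{\mathbf j}^2.\tag{B.2}$$
Also $v\ge rd^{(K-3)/2}\gg\sqrt n$ and $c_0\ge n^{(K-1)/2}/C$.

Apply (A.1) separately to the first $r$ rows of $R_{(i)}$ and to the next $d-r$ rows. The latter form a matrix of norm at most $(1+o(1))v$. We also get
$$\|R_{(i)}\|\le3n^{(K-1)/2},\qquad\|R_{(i)}(\mathcal D_r)_{(i)}^\top\|\le6\sqrt n,$$
where the second matrix consists of $r$ columns of $R_{(i)}$, padded with zeros.

Set $c=(1+\eta)c_0$, $H=R-c\mathcal D_r$, and
$$Z=\mathcal D_r+(\theta/c)H=(1-\theta)\mathcal D_r+(\theta/c)R.$$
Expanding $Z_{(i)}Z_{(i)}^\top$ gives
$$\|Z_{(i)}\|^2\le(1-\theta)^2+C\theta^2+o(1),\qquad\|Z\|_F^2\ge r\big((1-\theta)^2-o(1)\big).$$
Deleting the first $r$ rows gives $\sigma_{r+1}(Z_{(i)})\le(1+o(1))\theta v/c$. In Lemma 3 we may therefore take
$$x_j=1-\theta+C'\theta^2\quad(j\le r),\qquad x_j=\frac{\theta r}{(1+\eta/2)(d-r)}\quad(r<j\le d).$$
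For small $\eta$ these numbers lie in $[0,1]$. Moreover $\|x\|_2^2-\|Z\|_F^2=O(\theta^2r)$, so $\beta^2=O(\theta^{1/2})\le1$. Finally,
$$\|x\|_1+b\beta\le r\big(1-\theta\eta/3+C'\theta^2+2\theta^{3/2}\big)\le r.$$
Hence $Z\in\mathcal B$ and $H\in\mathcal C_\star$.

By (B.2), $\mathbb E\langle G,H\rangle=\Psi'$ and $\mathbb E\|H\|_F^2\le(1+\eta)^2\Psi'$. Both random variables have variance $O(\Psi')$, and $\Psi'\to\infty$. Chebyshev's inequality gives (B.1). ∎

## C Proofs for Section 4

**Proof of Lemma 5.** Let $X=X_0+H$, and obtain $Y$ from $X$ by applying $U_iU_i^\top$ in every mode. Then $Y\in\mathfrak T_r$, $\sigma_j(Y_{(i)})\le\sigma_j(X_{(i)})$, and $\|X_0-Y\|_F\le\|H\|_F$.

Weyl's inequality [11] gives $\sigma_{j+r}(H_{(i)})\le\sigma_j(X_{(i)})$. Splitting $f_p(X)$ at index $r$, we get
$$\frac1K\sum_i\sum_{j>2r}\sigma_j(H_{(i)})^p\le f_p(X)-f_p(Y)\le f_p(X_0)-f_p(Y)\le s\|H\|_F^p.$$
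∎

**Proof of Lemma 6.** Discard zero slices, and put $\pi_i(j)=x_{i,j}^q/\sum_lx_{i,l}^q$. Apply Cauchy–Schwarz, and then Hölder's inequality for the measure $y_{\mathbf j}^2$:
$$\Big(\sum_{\mathbf j}y_{\mathbf j}\Big)^2\le\sum_{\mathbf j}\frac{y_{\mathbf j}^2}{\prod_i\pi_i(j_i)}\le\prod_i\Big(\sum_jx_{i,j}^2\,\pi_i(j)^{-K}\Big)^{1/K}=\prod_i\Big(\sum_jx_{i,j}^q\Big)^{(K+1)/K}.$$
The last equality uses $2-Kq=q$. The inequality of arithmetic and geometric means finishes the proof. ∎

**Proof of Lemma 7.** Fix $0<\eta<1/(2K)$. Constants $C$ depend only on $K$, $p$ and $\eta$.

*Step 1: Gaussian blocks.* We use a net argument of the kind in [15, 17]. For $\mathbf d\in[n]^K$, let $\Gamma(\mathbf d)$ be the maximum of $\|G\times_1B_1\cdots\times_KB_K\|_F$ over $B_i\in\mathbb R^{d_i\times n}$ with $\|B_i\|\le1$.

These balls have $\eta$-nets of sizes at most $(3/\eta)^{nd_i}$. By multilinearity, the maximum over the product of the nets is at least $(1-K\eta)\Gamma(\mathbf d)$. At each net point, the norm is a $1$-Lipschitz function of $G$ with mean at most $\sqrt{d_1\cdots d_K}$.

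Gaussian concentration and a union bound over the nets and over $\mathbf d$ give a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le C$ and
$$\Gamma(\mathbf d)\le\frac{\sqrt{d_1\cdots d_K}}{1-K\eta}+\Lambda\sqrt{n\max_id_i}\qquad\text{for all }\mathbf d.\tag{C.1}$$

*Step 2: grouping singular values.* We use the sorted-block argument of [3], with slowly growing blocks. Put $b_0=\lceil r/\eta\rceil$ and $b_a=\lfloor(1+\eta)b_{a-1}\rfloor$. Then $1+\eta/2\le b_a/b_{a-1}\le1+\eta$.

Cut $[n]$ into consecutive intervals $I_0,I_1,\dots$ of lengths $2r+b_0,b_1,b_2,\dots$, truncating the last one. Every interval satisfies $|I_a|\le3b_a$.

Fix $H\in\mathcal H$. Let $x_{i,j}$ be the root mean square of the singular values of $H_{(i)}$ over the interval containing $j$. For $j\in I_a$ with $a\ge1$, the number $x_{i,j}^p$ is at most the average of $\sigma_l(H_{(i)})^p$ over the $b_{a-1}$ indices preceding $I_a$. All these indices exceed $2r$, so (4.2) gives
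$$\frac1K\sum_i\sum_{j\notin I_0}x_{i,j}^p\le(1+\eta)s,\qquad\sum_i\sum_{j\in I_a}x_{i,j}^2\le Cs^{2/p}b_a^{1-2/p}\quad(a\ge1).\tag{C.2}$$

Write $H$ in the bases of left singular vectors of its unfoldings. Its $j$-th slice in mode $i$ then has norm $\sigma_j(H_{(i)})$. Let $h_{\mathbf a}$ be the Frobenius norm of its block on $I_{a_1}\times\cdots\times I_{a_K}$. By (C.1),
$$\langle G,H\rangle\le\frac{S_1}{1-K\eta}+\Lambda S_2,$$
where
$$S_1=\sum_{\mathbf a}h_{\mathbf a}\prod_i|I_{a_i}|^{1/2},\qquad S_2=\sum_{\mathbf a}h_{\mathbf a}\sqrt{n\max_i|I_{a_i}|}.$$

*Step 3: the main term.* Consider the array equal to $h_{\mathbf a}\prod_i|I_{a_i}|^{-1/2}$ on block $\mathbf a$. Its entries sum to $S_1$, and its slice norms are the $x_{i,j}$.

Apply Lemma 6 and then Hölder's inequality. On $I_0$ use $\sum_jx_{i,j}^2=1$, and elsewhere use (C.2) and $q\le p$. This gives
$$S_1^q\le|I_0|^{1-q/2}+n^{1-q/p}\big((1+\eta)s\big)^{q/p}.$$
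We have $1/q=(K+1)/2$, and $(\alpha+\beta)^{1/q}\le C\alpha^{1/q}+(1+\eta)\beta^{1/q}$ for $\alpha,\beta\ge0$. Hence
$$S_1\le Cr^{K/2}+(1+\eta)^{1+1/p}s^{1/p}n^{(K+1)/2-1/p}.$$

*Step 4: the remainder.* At most $(a+1)^K$ blocks have $\max_ia_i=a$. For $a\ge1$, their total squared norm is bounded by the second sum in (C.2). By Cauchy–Schwarz,
$$S_2\le C\sqrt{nr}+C\sqrt n\,s^{1/p}\sum_{a\ge1}(a+1)^{K/2}b_a^{1-1/p},$$
where the sum runs over the nonempty intervals.

If $p<1$, geometric growth of the $b_a$ bounds the sum by $Cr^{1-1/p}$. Since $s^{1/p}\le r^{1/p-1/2}$, we get $S_2\le C\sqrt{nr}$.

If $p=1$, the sum is at most $C\log^{K/2+1}(2n)$. Since $K\ge3$ and $s\le\sqrt r$, we get
$$(\mathbb E\Lambda)\,S_2\le\eta\,sn^{(K-1)/2}+C\sqrt{nr}.$$

The bounds on $S_1$ and $S_2$ hold uniformly over $\mathcal H$. Taking expectations, and choosing $\eta$ small in terms of $\varepsilon$, proves the lemma. ∎
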